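# The price of a common channel access policy for networked estimation: sharp capacity thresholds in the mean-field regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors that share a collision channel are often assigned one common transmission policy, which is then computed by local optimization. We measure the cost of both simplifications in the mean-field remote estimation problem of Vasconcelos (2021). The observations are independent with a common known density (smooth, positive, of finite variance), the error is quadratic, and at most a fraction $\bar\kappa$ of the sensors may transmit. The benchmark is the limiting optimum over sensor-dependent policies. For $\bar\kappa\le 1/2$, the worst-case ratio of the best common policy to this optimum lies between $1/(1-\bar\kappa)$ and $1+2\bar\kappa$. It equals $2$ at $\bar\kappa=1/2$ and is infinite for every $\bar\kappa>1/2$. For the stationary policies sought by the Convex-Concave Procedure, the worst-case ratio is exactly $\big((1-\bar\kappa)/(1-3\bar\kappa)\big)^2$ if $\bar\kappa<1/3$, and infinite otherwise. The upper bounds hold in every dimension, and the lower bounds already hold for scalar observations.

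## 1. Introduction

When a network has more sensors than its channel can serve, each sensor must decide whether its measurement is worth sending. Designing one rule per device is impractical at scale. It is natural to give statistically identical devices the same rule and to tune that rule numerically. A designer who does so should know how much accuracy has been given up.

We study this question for the model of Vasconcelos (2021), in which $n\to\infty$ sensors with independent and identically distributed (iid) observations share a collision channel of normalized capacity $\bar\kappa$. That paper first reduces the design to a single policy, on the grounds that iid observations make a common policy optimal. It then seeks a stationary point of the reduced problem with the Convex-Concave Procedure (CCP), and replaces the density by a kernel estimate when only samples are available. Its guarantees concern convergence and feasibility. They do not compare the resulting error with the optimum.

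We make that comparison for smooth positive densities of finite variance, with the density known exactly. The reduction to a single policy turns out to be invalid in general. The table gives the worst-case factor by which optimal sensor-dependent policies reduce the limiting mean-squared error.

| Capacity | Best common policy (Theorem 4) | Stationary policy (Theorem 6) |
|---|---|---|
| $0<\bar\kappa<1/3$ | between $\frac1{1-\bar\kappa}$ and $1+2\bar\kappa$ | exactly $\big(\frac{1-\bar\kappa}{1-3\bar\kappa}\big)^2$ |
| $1/3\le\bar\kappa<1/2$ | between $\frac1{1-\bar\kappa}$ and $1+2\bar\kappa$ | $\infty$ |
| $\bar\kappa=1/2$ | exactly $2$ | $\infty$ |
| $1/2<\bar\kappa<1$ | $\infty$ | $\infty$ |

The price of a common policy therefore jumps from $2$ to infinity at half capacity. Below half capacity our two bounds differ by a factor of at most $9/8$, and we do not determine the exact value.

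Estimation over the collision channel goes back to Vasconcelos and Martins (2017). Zhang et al. (2021) optimized a common threshold for symmetric densities, and Zhang and Vasconcelos (2023) studied the large-network limit for Gaussian observations under jamming. Symmetric policies are optimal in convex exchangeable teams (Sanjari and Yüksel, 2021), but our problem is not convex. Non-convex problems with many agents are known to become convex in the limit through the use of a few groups of agents (Aubin and Ekeland, 1976; Tsitsiklis, 1988). Our preliminary Theorem 1 is an instance of that principle.

The closest quantitative results come from robust statistics and clustering. The single-policy problem is least trimmed squares for a location parameter (Rousseeuw, 1984), or trimmed $1$-means (Cuesta-Albertos et al., 1997). The optimum over sensor-dependent policies corresponds to its natural linear relaxation. Such relaxations have unbounded gaps (Charikar et al., 2001; Krishnaswamy et al., 2018), and our example for $\bar\kappa>1/2$ adapts Gap Example 1 of the latter paper. For local optimization, Yuan and Liang (2020) show that iterative trimming contracts toward the true mean, up to an additive term, when more than two thirds of the sample is kept. The value $1/3$ as a sufficient condition is thus due to them. To our knowledge, the bound $1+2\bar\kappa$, the exact value $2$, and the exact ratio for stationary policies are new.

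## 2. Problem setup

Let $X_1,\dots,X_n\in\mathbb R^d$ be iid copies of $X\sim\mu$. We call the density $f$ of $\mu$ *admissible* if it is smooth, positive everywhere, and has a finite second moment. Sensor $i$ transmits ($U_i=1$) with probability $\gamma_i(X_i)$, independently of the other sensors. The channel carries at most $\kappa(n)$ packets, where $\kappa(n)/n\to\bar\kappa\in(0,1)$. Following Vasconcelos (2021), the estimates and the cost are

$$
\hat X_i=\begin{cases}X_i,&\sum_jU_j\le\kappa(n),\ U_i=1,\\ \theta_i,&\sum_jU_j\le\kappa(n),\ U_i=0,\\ \alpha_i,&\sum_jU_j>\kappa(n),\end{cases}
\qquad
\mathcal J_n=\frac1n\sum_{i=1}^n\mathbf E\|X_i-\hat X_i\|^2 .
$$

A design consists of the policies $\gamma_i$ and the vectors $\theta_i,\alpha_i\in\mathbb R^d$.

A policy is described by its *silent measure* $\nu=(1-\gamma)\mu$, and every measure $\nu\le\mu$ arises in this way. Write $|\nu|$ for the total mass, and define

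$$
V(\nu)=\min_\theta\int\|x-\theta\|^2\,d\nu,\qquad D(p)=\inf\{V(\nu):\nu\le\mu,\ |\nu|=1-p\}.
$$

The function $D$ is nonincreasing on $[0,1]$, because $\nu$ can be scaled down. Also $D(0)=\mathbf E\|X-\mathbf EX\|^2$ and $D(1)=0$. When $\mu$ has a density, the best $\nu$ for a given $\theta$ and a given mass is the restriction of $\mu$ to a ball around $\theta$, so deterministic threshold policies suffice. Hence $D(\bar\kappa)$ is the value of the single-policy problem of Vasconcelos (2021). The convex envelope of $D$ is

$$
\check D(p)=\inf\{t_1D(p_1)+t_2D(p_2):\ t_1,t_2\ge0,\ t_1+t_2=1,\ t_1p_1+t_2p_2=p\}.
$$

**Theorem 1.** *Let $f$ be admissible. As $n\to\infty$, the infimum of $\mathcal J_n$ over all designs converges to $\check D(\bar\kappa)$. The infimum over designs with $\gamma_1=\dots=\gamma_n$ converges to $D(\bar\kappa)$.*

**Proof.** The function $\check D$ is convex, hence continuous on $(0,1)$. The function $D$ is continuous there as well. To see this, let $0<p<p'<1$, let $\nu\le\mu$ have mass $1-p'$, and put $\epsilon=(p'-p)/p'$. The measure $(1-\epsilon)\nu+\epsilon\mu$ has mass $1-p$. The centroid of $\nu$ is within squared distance $D(0)/(1-p')$ of $\mathbf EX$. Using it as the center gives $D(p)\le D(p')+2\epsilon D(0)/(1-p')$.

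For the upper bounds, fix $p<\bar\kappa$. Divide the sensors into two groups, in asymptotic proportions $t_1,t_2$, that use policies nearly attaining $\check D(p)$. Set $\alpha_i=\mathbf EX$. The collision probability tends to zero by the law of large numbers. So does the contribution of collisions to $\mathcal J_n$, because $\|X\|^2$ is integrable. Letting $p\uparrow\bar\kappa$ gives the first upper bound. The same argument with one group gives the second.

For the first lower bound, let $-\lambda\le0$ be a subgradient of $\check D$ at $\bar\kappa$. For any $\theta$, put $p=\mathbf P(\|X-\theta\|^2>\lambda)$. Then

$$
\mathbf E\min\{\|X-\theta\|^2,\lambda\}\ge D(p)+\lambda p\ge\check D(\bar\kappa)+\lambda\bar\kappa .
$$

Let $Z_\theta=\frac1n\sum_i\min\{\|X_i-\theta_i\|^2,\lambda\}$, and define $Z_\alpha$ likewise. The realized average error is at least $Z_\theta-\lambda\kappa(n)/n$ without a collision, and at least $Z_\alpha$ with one. Both variables have standard deviation at most $\lambda/(2\sqrt n)$. Therefore

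$$
\mathcal J_n\ge\mathbf E\min\{Z_\theta,Z_\alpha\}-\lambda\frac{\kappa(n)}n\ge\check D(\bar\kappa)+\lambda\Big(\bar\kappa-\frac{\kappa(n)}n\Big)-\frac\lambda{\sqrt n}.
$$

For the second lower bound, let the common policy transmit with probability $p$. Conditioning on the number $S\sim\mathrm{Bin}(n-1,p)$ of other transmitting sensors gives

$$
\mathcal J_n\ge\mathbf P\big(S\le\kappa(n)\big)D(p)+\mathbf P\big(S>\kappa(n)\big)D(0).
$$

If $p\le\bar\kappa+\epsilon$, this is at least $D(\bar\kappa+\epsilon)$. Otherwise it is at least $(1-o(1))D(0)$, uniformly in $p$. Let $\epsilon\downarrow0$. ∎

**Remark 2.** The value $\check D(\bar\kappa)=\sup_{\lambda\ge0}\inf_p\,[D(p)+\lambda(p-\bar\kappa)]$ is also the Lagrangian dual value of the single-policy problem. Whenever $\check D(\bar\kappa)<D(\bar\kappa)$, the equivalence asserted in Theorem 1 of Vasconcelos (2021) fails, and the Lagrangian considered there has no saddle point.

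## 3. Restricting the design to a common policy

By Theorem 1, two groups of sensors suffice. We must therefore merge two policies into one that has their average transmission probability. Averaging the silent measures is not enough, because their centroids may be far apart. Instead we split them into a shared part $\mu_w$ and two private parts $\mu_a,\mu_b$. We then either extend the smaller silent measure or trim the larger one.

**Proposition 3 (Merging).** *Let $\mu_a,\mu_w,\mu_b$ be measures on $\mathbb R^d$ with finite second moments and masses $a+w+b=1$. Let $a<k<b$ with $k\le1/2$, and define $t_1,t_2$ by $t_1+t_2=1$ and $t_1b+t_2a=k$. Then some $\nu\le\mu_a+\mu_w+\mu_b$ of mass $1-k$ satisfies*

$$
V(\nu)\le(1+2k)\,C,\qquad C=t_1V(\mu_a+\mu_w)+t_2V(\mu_w+\mu_b).
$$

**Proof.** We use the notation

$$
\begin{gathered}
q=1-k,\qquad g=1-2k,\qquad R=1+2k,\qquad K=qR=1+kg\ge1,\\
u=b-k,\qquad v=k-a,\qquad L=u+v=b-a,\qquad r=u/v,\qquad N=1-2kr,\\
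q_1=a+w=1-b=q-u,\qquad q_2=w+b=1-a=q+v,\qquad H=bw/q_2 .
\end{gathered}
$$

Then $t_1=v/L$, $t_2=u/L$, $w=g+v-u$ and $1-Rt_2=t_1N$. Expanding both sides shows that $K-q_2=2aq_2+v(g-2a)$, so

$$
KH=(1+2a)bw+vH(g-2a).\tag{1}
$$

If $N\le0$, then $Rt_2\ge1$, and $\nu=(q/q_2)(\mu_w+\mu_b)$ works. Assume from now on that $N>0$. Then $w=vN+g(1-u)>0$.

Let $\sigma_a^2=V(\mu_a)/a$, and define $\sigma_w^2,\sigma_b^2$ likewise. Let $x$ be the distance between the centroids of $\mu_a$ and $\mu_w$, and let $y$ be the distance between those of $\mu_w$ and $\mu_b$. If $a=0$, set $\sigma_a=x=0$. The decomposition of variance gives

$$
C=t_1a\sigma_a^2+w\sigma_w^2+t_2b\sigma_b^2+t_1\frac{aw}{q_1}x^2+t_2Hy^2 .
$$

Consider the following candidates, each of mass $q$ and dominated by $\mu_a+\mu_w+\mu_b$:

$$
\nu_A=\mu_a+\mu_w+\frac ub\mu_b,\qquad \nu_z=\frac{q-z}w\mu_w+\frac zb\mu_b\quad\text{for } b-v\le z\le\min\{b,q\}.
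$$

The centroids of $\mu_a$ and $\mu_b$ are at most $x+y$ apart, so

$$
\begin{aligned}
V(\nu_A)&\le a\sigma_a^2+w\sigma_w^2+u\sigma_b^2+\tfrac1q\big[awx^2+wuy^2+au(x+y)^2\big],\\
V(\nu_z)&\le w\sigma_w^2+z\sigma_b^2+\tfrac1q\,z(q-z)y^2 .
\end{aligned}
$$

If $a=0$, then $u=t_2b$ and $q_2=1$, so $V(\nu_A)\le C/q\le RC$. Assume from now on that $a>0$.

*A sufficient condition.* For $\phi\in(0,1]$ put

$$
P=w\Big(\frac{Kt_1}{q_1}-\phi\Big),\qquad Q=t_2KH-\phi wu-(1-\phi)z(q-z),\qquad S_1=\frac{\phi u}P,\qquad S_2=\frac{\phi au}Q .
$$

It suffices to find $\phi$ and $z$ such that

$$
\phi u+(1-\phi)z\le Rt_2b,\tag{2}
$$

$$
P>0,\qquad Q>0,\qquad S_1+S_2\le1.\tag{3}
$$

Indeed, $RC-\phi V(\nu_A)-(1-\phi)V(\nu_z)$ is at least

$$
(Rt_1-\phi)a\sigma_a^2+\big[Rt_2b-\phi u-(1-\phi)z\big]\sigma_b^2+\tfrac1q\big[aPx^2+Qy^2-\phi au(x+y)^2\big].
$$

The second term is nonnegative by (2). The third is nonnegative by (3) and the Cauchy–Schwarz inequality. For the first, $S_1\le1$ gives $\phi\le Kt_1w/(q_1(w+u))$. This is at most $Kt_1/q=Rt_1$, since $wq=wq_1+wu\le q_1(w+u)$. Hence one of the two candidates has $V\le RC$.

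We verify (2) and (3) in four cases. In the first two, $h=1-2b\ge0$, and we have $w=L+h$, $q_1=b+h$ and $g=h+2u$.

*Case 1: $b\le1/2$, $k\ge1/4$ and $r\le1/8$.* Take $\phi=1$, so that $z$ plays no role. Condition (2) holds because $u=t_2L\le t_2b$. We have $Kt_1-q_1\ge Kt_1-q=qt_1(2k-r)>0$ and $u/w\le t_2$. Thus $P>0$ and

$$
S_1=\frac uw\cdot\frac{q_1}{Kt_1-q_1}\le\frac r{2k-r}\le\frac13 .
$$

Next, $Q\ge t_2w(b/q_2-L)=t_2wa(1+L)/q_2>0$. Since $L\le w$ and $L\le b\le1/2$,

$$
S_2\le\frac{L(w+b)}{w(1+L)}\le\frac{L+1/2}{1+L}\le\frac23 .
$$

*Case 2: $b\le1/2$, and either $k<1/4$ or $r>1/8$.* Take $\phi=t_1$. Note that $b-w=a-h$.

- If $a\le h$, take $z=b-v$. The left side of (2) is then $t_2b$.
- If $a>h$, take $z=b$. The left side of (2) is then $t_2(b+v)$, and $v=k-a\le k(1-h)=2kb$.

So (2) holds. Moreover $P\ge t_1wb/q_1>0$, which gives $S_1\le uq_1/(bw)$.

For either choice of $z$ we have $Q/t_2=KH-bw+v(a-h)_+$. Put $m=\min\{a,h\}$. By (1) and $H\le1/4$,

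$$
Q/t_2\ge2abw+vH\big[2u+h-2a+4(a-h)_+\big]\ge2abw+Hv(2u-m).
$$

We claim that $v(2u-m)\ge-ah$. If $r>1/8$, then $2uv-vm+ah\ge(v/2-m)^2\ge0$. Otherwise $k<1/4$ and $u\le1/32$, so $h=g-2u>v$ and $vm\le ha$. This proves the claim. Since $2q_1-h=1$, it follows that

$$
Q/t_2\ge abw(2-h/q_2)\ge abw(2-h/q_1)=abw/q_1>0 .
$$

Hence $S_2\le vq_1/(bw)$. As $L\le b$,

$$
S_1+S_2\le\frac{Lq_1}{bw}=\frac{L(b+h)}{b(L+h)}\le1 .
$$

*Case 3: $1/2<b\le q$.* Take $z=b$ and $\phi=bt_1N/k$. Then (2) holds with equality, and $1-\phi=t_2(2b+a/k)>0$.

From $v\le k$ we get $N\le1-2u$. Hence $1<2b\le R-N$, and in particular $N<2k$. From $w-v=q-b\ge0$ we get $q_1/w\le k/v$, so $uq_1/w\le kr=(1-N)/2$. Also $kK-q_1bN\ge k-N/4>0$, because $q_1b\le1/4$. Therefore $P>0$ and

$$
S_1=\frac{uq_1}w\cdot\frac{bN}{kK-q_1bN}\le(1-N)\,\frac{N(R-N)}{4k-N}\le1-N .
$$

The last step uses $4k-N-N(R-N)=(2-N)(2k-N)\ge0$.

By (1) and $wu-b(q-b)=bv-wk$,

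$$
Q/t_2=KH-wL+\Big(2b+\frac ak\Big)(bv-wk)=v\Big[H(g-2a)+2b(b-w)+\frac{ab}k\Big].
$$

Here $H\le b$ and $b-w\ge a$, so the first two terms in the bracket have a nonnegative sum. Thus $Q\ge t_2vab/k>0$, which gives $S_2\le N$.

*Case 4: $b>q$.* Take $z=q$ and $\phi=qt_1N/q_1$. Then $\phi q_1=q-Kt_2\le q-u=q_1$, so $\phi\le1$. The left side of (2) is $q-\phi q_1=Rt_2q\le Rt_2b$.

Put $\eta=vN/(2kw)$. Since $2kw-vN=g(2k-v)\ge0$, we have $0<\eta\le1$. Substitution gives $P=2k(1+r)\,t_1wq/q_1>0$ and

$$
S_1=t_2\eta\le t_2,\qquad Q=\frac{t_2wq}{q_1}\,\Delta,\qquad S_2=\frac{2k\eta a}\Delta,\qquad\text{where }\ \Delta=\frac{Rbq_1}{q_2}-2k\eta w .
$$

Now $ar=q_1-(q-kr)\le q_1-qN\le q_1(1-N)$. Also $q_2/v\ge1/k$, so $q_2N\ge2\eta w$. Together with $w\le b$, these bounds give

$$
2k\eta\,q_2\Big(1+\frac{ar}{q_1}\Big)\le2k\eta\,q_2(2-N)\le4k\eta\big[b+(1-\eta)w\big]\le4kb\,\eta(2-\eta)\le Rb .
$$

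Hence $\Delta\ge2k\eta(q_1+ar-w)=2k\eta a/t_1>0$, and $S_2\le t_1$. ∎

### 3.1. The worst-case ratio

Let $\rho(\bar\kappa)$ be the smallest constant such that $D(\bar\kappa)\le\rho(\bar\kappa)\check D(\bar\kappa)$ for all dimensions and all admissible densities. Set $\rho(\bar\kappa)=\infty$ if there is no such constant.

**Theorem 4 (Price of a common policy).** *If $0<\bar\kappa\le1/2$, then*

$$
\frac1{1-\bar\kappa}\le\rho(\bar\kappa)\le1+2\bar\kappa .
$$

*In particular, $\rho(1/2)=2$. If $1/2<\bar\kappa<1$, then $\rho(\bar\kappa)=\infty$. Both lower bounds hold already for finite mixtures of scalar Gaussians.*

**Proof.** Put $q=1-\bar\kappa$.

*Upper bound.* Let $\nu_1,\nu_2\le\mu$ and weights $t_1,t_2$ satisfy $t_1|\nu_1|+t_2|\nu_2|=q$. Apart from trivial cases, we may assume $|\nu_1|<q<|\nu_2|$. Let $\omega=\nu_1\wedge\nu_2$. The measures $\nu_1-\omega$, $\omega$ and $\nu_2-\omega$ add up to $\nu_1\vee\nu_2\le\mu$, which has some mass $T\le1$. Divide them by $T$ and apply Proposition 3 with $k=1-q/T\le\bar\kappa$. Multiplying back by $T$ gives $\nu\le\mu$ of mass $q$ with

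$$
V(\nu)\le(1+2\bar\kappa)\big[t_1V(\nu_1)+t_2V(\nu_2)\big].
$$

Taking the infimum proves the upper bound.

*Reduction to discrete laws.* Suppose that $X$ and $Y$ are defined on one probability space. A randomized decision based on either is also a randomized decision based on the other. By Minkowski's inequality,

$$
\big|\sqrt{D_X(p)}-\sqrt{D_Y(p)}\big|\le\big(\mathbf E\|X-Y\|^2\big)^{1/2}.
$$

Adding vanishing Gaussian noise thus preserves $D(p)$ in the limit, for every $p$. It is therefore enough to give finitely supported examples. For these, $V(\nu)=|\nu|^{-1}\sum_{i<j}\nu_i\nu_j(x_i-x_j)^2$, where $\nu_i$ is the mass at $x_i$.

*The range $\bar\kappa\le1/2$.* Put masses $m,m,1-2m$ at $0,1,2$, where $\max\{1/3,q/2\}<m<1/2$. Any $\nu\le\mu$ of mass $q$ has all $\nu_i\le m$, so $\sum_i\nu_i^2\le m^2+(q-m)^2$. Hence

$$
D(\bar\kappa)\ge\frac{q^2-\sum_i\nu_i^2}{2q}\bigg|_{\max\sum_i\nu_i^2}\ge\frac{m(q-m)}q .
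$$

Now let a fraction $(q-m)/m$ of the sensors stay silent on $\{0,1\}$, at cost $m/2$. Let the others stay silent on $\{0\}$, at no cost. The average silent mass is $q$, so $\check D(\bar\kappa)\le(q-m)/2$. The ratio is at least $2m/q$, and we let $m\uparrow1/2$.

*The range $\bar\kappa>1/2$.* Let $0<\epsilon<q/2$ and $\ell=\lceil4/q\rceil$. Put mass $q-\epsilon$ at $-\epsilon^{-1/2}$, and spread the remaining mass equally over $\{1,\dots,\ell\}$. Each of these $\ell$ atoms has mass at most $q/4$. Any $\nu\le\mu$ of mass $q$ places some mass $m\ge\epsilon$ on them.

- If $m\le q/2$, then $V(\nu)\ge m(q-m)/(q\epsilon)\ge1/2$.
- If $m>q/2$, then $V(\nu)\ge(m^2-mq/4)/(2q)\ge q/16$.

Thus $D(\bar\kappa)\ge q/16$. Now let a fraction $\epsilon/(1-2q+2\epsilon)$ of the sensors stay silent on $\{1,\dots,\ell\}$, and let the others stay silent on the distant atom. The average silent mass is $q$, so $\check D(\bar\kappa)\le\epsilon\ell^2/(1-2q)$. Let $\epsilon\downarrow0$. ∎

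**Remark 5 (Interpretation).** Above half capacity, two groups can keep silent on disjoint regions while one group is arbitrarily small. A common policy must then either pay the small group's error at every sensor or mix the two regions. At or below half capacity, if the group with the larger silent mass is a minority, the two silent measures must overlap. The overlap limits the distance between their centroids.

## 4. Approximation ratio of the Convex-Concave Procedure

Call $(\theta,\lambda)$ *stationary* if

$$
\mathbf P\big(\|X-\theta\|^2>\lambda\big)=\bar\kappa,\qquad \mathbf E\big[(X-\theta)\mathbf 1(\|X-\theta\|^2\le\lambda)\big]=0.\tag{4}
$$

These are the equations that Algorithm 1 of Vasconcelos (2021) is designed to solve. The algorithm starts from $\theta_0=\mathbf EX$ and the threshold $\lambda_0$ that meets the capacity. It then alternates CCP updates of $\theta$ with recalibration of $\lambda$. The mean-field error of a stationary pair is

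$$
J(\theta,\lambda)=\mathbf E\big[\|X-\theta\|^2\mathbf 1(\|X-\theta\|^2\le\lambda)\big].
$$

**Theorem 6 (Exact ratio for stationary policies).** *If $0<\bar\kappa<1/3$, then for every dimension, every admissible density and every stationary pair,*

$$
J(\theta,\lambda)\le\Big(\frac{1-\bar\kappa}{1-3\bar\kappa}\Big)^2\,\check D(\bar\kappa).\tag{5}
$$

*The constant cannot be lowered, and for $1/3\le\bar\kappa<1$ no finite constant is valid. These two negative statements hold even for $d=1$, with $D(\bar\kappa)$ in place of $\check D(\bar\kappa)$, and for a stationary pair that is the algorithm's initial point.*

**Proof.** Write $\kappa=\bar\kappa$ and $q=1-\kappa$. The remaining notation is independent of Section 3.

*Upper bound.* Translate and rescale so that $\theta=0$ and $\lambda=1$. Put

$$
J=J(0,1),\qquad g=1-2\kappa,\qquad c=\frac{1-3\kappa}q,\qquad j=\frac Jq,\qquad j_0=\frac\kappa g<1 .
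$$

We will find a number $\Lambda$, depending only on $\kappa$ and $J$, such that

$$
V(\nu)\ge c^2J+\Lambda(|\nu|-q)\qquad\text{for all }\nu\le\mu.\tag{6}
$$

This gives an affine minorant of $D$ that equals $c^2J$ at $\kappa$, and so it proves (5).

Let $\mu_0$ be the restriction of $\mu$ to the closed unit ball. By (4), it has mass $q$ and centroid $0$. Write the part of $\nu$ inside the ball as $\mu_0-\tau$, and let $m\in[0,\kappa]$ be the mass of $\nu$ outside the ball. Put

$$
p=|\tau|,\qquad w=q-p,\qquad s=\int\|x\|^2d\tau,\qquad z=\Big\|\int x\,d\tau\Big\| .
$$

We may assume $w>0$, by replacing $\tau$ with $(1-\epsilon)\tau$ and passing to the limit. Clearly $s\le p$ and $z\le p$. The Cauchy–Schwarz inequality, applied to $\tau$ and to $\mu_0-\tau$, gives $z^2\le ps$ and $z^2\le w(J-s)$. Together these imply

$$
z^2\le jpw,\qquad G_0:=J-s-z^2/w\ge0.\tag{7}
$$

Project the outside mass radially onto the unit sphere. Projection onto the ball is $1$-Lipschitz, so it does not increase $V$. The projected measure has second moment $J-s+m$, and its first moment has norm at most $z+m$. Hence

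$$
V(\nu)\ge G(m):=J-s+m-\frac{(z+m)^2}{w+m}=G_0+\frac{wm}{w+m}\Big(1-\frac zw\Big)^2 .
$$

The function $G$ is concave, and $|\nu|-q=m-p$. It therefore suffices to prove

$$
G(m)\ge c^2J+\Lambda(m-p)\qquad\text{for }m=0\text{ and }m=\kappa.\tag{8}
$$

By (7), $G_0\ge c^2G_0\ge c^2J-c^2(1+j)p$. So the case $m=0$ holds as soon as $\Lambda\ge c^2(1+j)$. For $m=\kappa$, note that $w+\kappa=1-p$. We choose $\Lambda$ according to the size of $j$.

*Case 1: $j\le j_0$.* Take $\Lambda=1-j_0=c(1+j_0)$, which is at least $c^2(1+j)$.

Suppose first that $p\le\kappa$. Then $z\le p\le w$ and $J\le G_0+pq/w$, so

$$
G(\kappa)-c^2J\ge\frac{\kappa(q-2p)^2-c^2qp(1-p)}{(q-p)(1-p)}=\frac{(\kappa-p)(q^2-Ap)}{(q-p)(1-p)},\qquad A=4\kappa+c^2q .
$$

The function $p\mapsto q^2-Ap-\Lambda(q-p)(1-p)$ is concave. At $p=0$ it equals $q(q-\Lambda)$, which is nonnegative because $qg\ge1-3\kappa$. At $p=\kappa$ it equals $\kappa(1-3\kappa)(2-c)\ge0$. It is therefore nonnegative on $[0,\kappa]$, and (8) follows.

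Suppose next that $p=\kappa+h$ with $h>0$, so that $w=g-h$. By (7),

$$
\frac zw\le\sqrt{\frac{j_0p}w}\le\frac12\Big(j_0+\frac pw\Big)=j_0+\frac{hq}{2gw}.
$$

The tangent line to $(1-\xi)^2$ at $\xi=j_0$ then gives $w(1-z/w)^2\ge w\Lambda^2-\Lambda hq/g$. Since $\kappa/(1-p)\ge\kappa/q$,

$$
G(\kappa)\ge\frac{\kappa g}q\Lambda^2-\Lambda h\Big(\frac\kappa q\Lambda+j_0\Big)\ge c^2qj_0-\Lambda h\ge c^2J-\Lambda h .
$$

Here we used $\Lambda=cq/g$ and $\frac\kappa q\Lambda+j_0\le\Lambda+j_0=1$. This is (8).

*Case 2: $j>j_0$.* Put $\ell=j/j_0>1$ and take $\Lambda=q+4\kappa\ell/q=q+4gj/q$. Since $c\le q$ and $4g/q\ge1$, we have $\Lambda\ge c^2(1+j)$. From $1-c^2=4\kappa g/q^2$ we get $c^2J+\Lambda\kappa=J+\kappa q$. Using $s\le p$, we see that (8) for $m=\kappa$ follows from

$$
z^2+2\kappa z+\kappa^2p\le\kappa\Big(\frac{4\ell}q-1\Big)p(1-p).\tag{9}
$$

If $p\le\kappa$, the left side of (9) is at most $\kappa p(3+\kappa)$, because $z\le p$. The right side is at least $\kappa p(4-q)=\kappa p(3+\kappa)$.

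If $p>\kappa$, then (7) gives $z^2/(\kappa p)\le\ell w/g$, and hence $2z/p\le\ell(w/g+\kappa/p)$. Divide (9) by $\kappa p$. Since $\ell\ge1$, it remains to check that

$$
\frac{2(q-p)}g+\frac\kappa p+\kappa+1-p-\frac{4(1-p)}q\le0\qquad\text{for }\kappa\le p\le q .
$$

The left side is convex in $p$. It vanishes at $p=\kappa$ and equals $2\kappa-3\kappa/q<0$ at $p=q$. This completes the proof of (5).

*Lower bound.* Let $\kappa\in(0,1)$ be arbitrary. Put $p=\min\{\kappa,q/2\}$ and $\xi=p/(q-p)\le1$. For small $\epsilon>0$, let $f_1$ consist of four smooth symmetric bumps of half-width $\epsilon/2$, with the following masses and centers.

| Bump | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Mass | $p$ | $q-p$ | $\kappa(1-\epsilon)$ | $\kappa\epsilon$ |
| Center | $-(1-\epsilon)$ | $(1-\epsilon)\xi$ | $1+\epsilon$ | $-(1-\epsilon^2)/\epsilon$ |

The first two bumps lie inside $[-1,1]$ and have joint centroid $0$. The last two lie outside it and also have joint centroid $0$. Let $f_0$ be the centered Gaussian density with mass $q$ on $[-1,1]$, and put $f=(1-\epsilon)f_1+\epsilon f_0$.

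The density $f$ is admissible and has mean $0$, and the pair $(0,1)$ satisfies (4). The algorithm starts at this pair and never moves. As $\epsilon\downarrow0$,

$$
J(0,1)\to p+(q-p)\xi^2=\frac{pq}{q-p}.
$$

For comparison, stay silent on bump 2 and on a fraction $p/\kappa$ of bump 3. Complete the silent mass to $q$ with mass $O(\epsilon)$ from bump 1. This gives

$$
\limsup_{\epsilon\downarrow0}D(\kappa)\le\frac{p(q-p)}q(1-\xi)^2=\frac{p(q-2p)^2}{q(q-p)}.
$$

If $\kappa<1/3$, then $p=\kappa$, and the limiting ratio is at least $q^2/(1-3\kappa)^2$. If $\kappa\ge1/3$, then $p=q/2$, so $J(0,1)\to q$ while $D(\kappa)\to0$. ∎

**Remark 7.** The bad pair is a strict local minimum, so the example does not rely on an unstable fixed point. The error of any feasible policy with center $\theta$ is at least $\tilde{\mathcal L}(\theta)=\mathbf E\min\{(X-\theta)^2,1\}-\kappa$. Moreover $\tilde{\mathcal L}(0)=J(0,1)$, $\tilde{\mathcal L}'(0)=0$, and $\tilde{\mathcal L}''(0)=2q-4\epsilon f_0(1)>0$ for small $\epsilon$.

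## 5. Numerical results

The numerical example of Vasconcelos (2021) has $\bar\kappa=1/2$, where Theorem 6 shows that stationarity gives no guarantee. Its density is a mixture of five Gaussians, and the error reported as optimal is $0.3411$. The mixture contains the measure

$$
\nu=0.3\,\mathcal N(1,0.1)+0.2\,\mathcal N(2,0.1),
$$

which has mass $1/2$ and centroid $1.4$. Reading the second parameter as a variance,

$$
V(\nu)=0.3(0.4)^2+0.2(0.6)^2+0.5(0.1)=0.17 .
$$

The value is smaller still if that parameter is a standard deviation. The threshold policy centered at $1.4$ that meets the capacity therefore has less than half the reported error. By Theorem 4, sensor-dependent policies can improve on the best common policy here by at most a further factor of two.

A second example shows that the lower bound $1/(1-\bar\kappa)$ in Theorem 4 is not always exact. Let $\bar\kappa=1/3$, and put masses $\frac19,\frac49,\frac49$ at $-\frac35,0,1$. Since $V$ is concave in $\nu$, it is minimized at an extreme silent measure. In units of $1/9$, these are $(1,4,1)$, $(1,1,4)$, $(0,4,2)$ and $(0,2,4)$, and checking them gives $D(1/3)=4/27$. Mixing the silent sets $\{-\frac35,0\}$ and $\{0,1\}$ with weights $\frac23$ and $\frac13$ gives $\check D(1/3)\le322/3375$. After smoothing as in the proof of Theorem 4,

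$$
\frac32<\frac{250}{161}\le\rho(1/3)\le\frac53 .
$$

## 6. Conclusions and future work

Identically distributed observations do not make a common access policy optimal in the mean-field limit. Up to half capacity, the best common policy loses at most a factor of two, and this factor is sharp. Beyond half capacity the loss is unbounded. For the stationary policies sought by the CCP, the corresponding threshold is one third, and the worst-case factor below it is known exactly. These losses occur when the density is known, so a better density estimate does not remove them.

The exact value of $\rho(\bar\kappa)$ for $\bar\kappa<1/2$ remains open. It would also be useful to know how the two thresholds change when a collision reveals the identities of the transmitting sensors, as in Zhang et al. (2021).
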